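# SIMULTANEOUS UNIFORMLY CONVEX AND UNIFORMLY SMOOTH RENORMING WITH NO LOSS IN THE ORDER OF THE MODULI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real Banach space has one equivalent norm with modulus of convexity $\delta$ and another with modulus of smoothness $\rho$. We prove that a single equivalent norm achieves both moduli, up to constants. It can be chosen arbitrarily close to any given equivalent norm and invariant under all linear isometries of that norm. In particular, every space of martingale type $p\in(1,2]$ and martingale cotype $q\in[2,\infty)$ has an equivalent norm that is both $p$-uniformly smooth and $q$-uniformly convex. Every bounded group of operators on a Hilbert space, unitarizable or not, preserves an equivalent norm that is 2-uniformly convex and 2-uniformly smooth. As an application, we obtain a convergence rate for split feasibility problems that satisfy an error bound.

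**Keywords.** Asplund averaging; Modulus of convexity; Modulus of smoothness; Bounded group; Split feasibility problem.

## 1. INTRODUCTION

Let $E_1$ and $E_2$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be closed convex sets, and let $A:E_1\to E_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point $x$ with

$$x\in C \quad\text{and}\quad Ax\in Q. \tag{1.1}$$

Outside Hilbert spaces, methods for (1.1) usually measure progress by a Bregman distance such as

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2, \tag{1.2}$$

where $J$ is the normalized duality mapping; see [2, 3]. The modulus of convexity bounds $\phi$ from below, and the modulus of smoothness bounds it from above. The two bounds can be used together only if they come from the same norm. Ezeora and Ogbonna [3], for example, analyze their inertial algorithm in a space that is both 2-uniformly convex and 2-uniformly smooth.

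Problem (1.1) does not change under equivalent renorming. To know the reach of such hypotheses, one must therefore know which spaces can be renormed to satisfy them. For one modulus at a time, this was settled by Enflo [4] and Pisier [5]. For both at once, it leads to the following question.

**Question 1.** *Suppose that $E$ has an equivalent $q$-uniformly convex norm and an equivalent $p$-uniformly smooth norm. Does it have one equivalent norm with both properties?*

Asplund's averaging method [6, 7] gives a norm that is uniformly convex and uniformly smooth, but it does not retain both exponents. The answer is known to be positive for $p$-convex and $q$-concave Banach lattices [8, 1.d.8 and 1.f.1]. It is also positive for $p=q=2$, since $E$ is then isomorphic to a Hilbert space by Kwapień's theorem [9]. To the best of our knowledge, the general case has remained open. We refer to [10, Chapter IV] for background.

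Passing to Kwapień's Hilbert norm may destroy the symmetries of a problem. This raises a second question, which is nontrivial even for $p=q=2$.

**Question 2.** *Can the norm in Question 1 be chosen invariant under a given bounded group of operators?*

Bader, Furman, Gelander and Monod [11] obtained an invariant norm that is uniformly convex and uniformly smooth, with no claim about the exponents. Ferenczi and Rosendal [12] studied invariant norms with both moduli of power type 2 for triangular representations on Hilbert space. They related such norms to Lipschitz solutions of a cohomological equation; see also the survey [13]. We know of no earlier non-unitarizable bounded group for which such a norm was shown to exist.

In this paper, we answer both questions affirmatively, for arbitrary moduli. The new norm comes from a supremum over martingales. That device is due to Pisier [5], [14, Chapter 10], who used it to produce smoothness. Our observation is that it also preserves uniform convexity: a martingale that is nearly optimal at the midpoint of a segment can be reused at both endpoints, and with probability at least one half it ends close to where it started. Envelopes that inherit one-sided bounds on second differences also occur in Lasry–Lions regularization [15] and in versions of Ilmanen's lemma [16].

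Section 2 contains the definitions and lemmas. Section 3 proves the renorming theorem, a version with explicit constants for Hilbert spaces, and their consequences. Section 4 returns to problem (1.1).

## 2. PRELIMINARIES

All Banach spaces are real, and those being renormed have dimension at least two. An *isometry* is a surjective linear isometry. A *bounded group* is a group $G$ of invertible linear operators with $\sup_{g\in G}\|g\|<\infty$. A bounded group on a Hilbert space is *unitarizable* if it preserves an equivalent Hilbert norm.

The moduli of convexity and smoothness of a norm are

$$\delta(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\},\qquad 0\le\varepsilon\le2,$$

$$\rho(t)=\sup\Big\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|\le t\Big\},\qquad t\ge0 .$$

Both are nondecreasing, and $\rho$ is convex with $\rho(0)=0$. By the theorems of Nordlander and Lindenstrauss (see [8, Section 1.e]),

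$$\delta(\varepsilon)\le\frac{\varepsilon^2}{4},\qquad \sqrt{1+t^2}-1\le\rho(t)\le t. \tag{2.1}$$

Throughout, $1<p\le2\le q<\infty$. A norm is *$q$-uniformly convex* if $\delta(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. It is *$p$-uniformly smooth* if $\rho(t)\le c't^p$ for some $c'<\infty$. The two results closest to ours are the following.

**Theorem 2.1.** [5, 14] *A Banach space has an equivalent $p$-uniformly smooth norm if and only if it has martingale type $p$. It has an equivalent $q$-uniformly convex norm if and only if it has martingale cotype $q$.*

**Theorem 2.2.** [11] *Every bounded group on a superreflexive space preserves an equivalent norm that is uniformly convex and uniformly smooth.*

For our purposes, Theorem 2.1 may be taken as the definition of martingale type and cotype.

For $F:E\to\mathbb R$, write

$$\Delta F(x,h)=\tfrac12\big(F(x+h)+F(x-h)\big)-F(x).$$

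If $F=\sup_iF_i$ is finite, then choosing $i$ with $F_i(x)$ close to $F(x)$ shows that

$$\Delta F(x,h)\ge\inf_i\Delta F_i(x,h). \tag{2.2}$$

The first two lemmas are of a standard kind. We prove them to fix the constants.

**Lemma 2.1.** *Let $\|\cdot\|$ have modulus of convexity $\delta$, and let $R=\max\{\|y+h\|,\|y-h\|\}>0$. Then*

$$\Delta\|\cdot\|^2(y,h)\ge\tfrac14R^2\,\delta(\|h\|/R).$$

*Proof.* Put $u=y+h$ and $v=y-h$. By homogeneity and symmetry, assume that $\|u\|=1$ and $r:=\|v\|\le1$. Let $t=\|h\|\le1$. Then

$$\Delta\|\cdot\|^2(y,h)=\frac{(1-r)^2}{4}+\Big[\Big(\frac{1+r}{2}\Big)^2-\|y\|^2\Big],$$

and both terms are nonnegative. If $1-r\ge t/2$, the first term is at least $t^2/16\ge\delta(t)/4$.

Otherwise, $r>1/2$ and $\|u-v/r\|\ge2t-(1-r)\ge t$. Since $2y=r(u+v/r)+(1-r)u$, we get $\|y\|\le\frac{1+r}{2}-r\delta(t)$. The second term is then at least $\frac{1+r}{2}\,r\delta(t)\ge\frac38\delta(t)$. □

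Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs. By a *martingale* we mean a finite sum

$$\xi=\sum_{k=1}^n\varepsilon_kh_k,\qquad h_k=h_k(\varepsilon_1,\dots,\varepsilon_{k-1})\in E,$$

together with its steps $h_k$. The zero martingale is allowed.

**Lemma 2.2.** *Let $\|\cdot\|$ have modulus of smoothness $\rho$. For every $a>0$ and every martingale $\xi$,*

$$\mathbb E\|\xi\|\le2a+3a\sum_k\mathbb E\,\rho(\|h_k\|/a).$$

*Proof.* Put

$$\theta(r)=\int_0^r\min\{1,(s/a-1)_+\}\,ds,\qquad B(x)=\theta(\|x\|).$$

The derivative $\theta'$ takes values in $[0,1]$, vanishes on $[0,a]$, and is $1/a$-Lipschitz. Also, $\theta(r)\ge r-2a$. We claim that

$$\Delta B(x,h)\le3a\rho(\|h\|/a). \tag{2.3}$$

Let $r=\|x\|$ and $t=\|h\|$. If $t>2a$, then $\Delta B(x,h)\le t\le2a\rho(t/a)$ by (2.1). If $t\le2a$, Taylor's inequality gives

$$\Delta B(x,h)\le\theta'(r)\,\Delta\|\cdot\|(x,h)+\frac{t^2}{2a}.$$

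The first term vanishes when $r\le a$. When $r>a$, it is at most $r\rho(t/r)\le a\rho(t/a)$, by convexity of $\rho$. The second term is at most $2a\rho(t/a)$, since (2.1) gives $\rho(\tau)\ge\tau^2/4$ for $\tau\le2$. This proves (2.3).

Applying (2.3) conditionally at each step gives $\mathbb EB(\xi)\le3a\sum_k\mathbb E\rho(\|h_k\|/a)$. The lemma follows from $\|\xi\|\le 2a+B(\xi)$. □

In the next lemma, assertion (2) is Pisier's argument. Assertion (3) is what allows us to keep the modulus of convexity.

**Lemma 2.3.** *Let $F:E\to\mathbb R$ be convex, and let $\omega:E\to[0,\infty)$ satisfy $\omega(0)=0$. Put*

$$W(\xi)=\sum_k\mathbb E\,\omega(h_k),\qquad f_\xi(x)=\mathbb EF(x+\xi)-W(\xi),\qquad f(x)=\sup_\xi f_\xi(x), \tag{2.4}$$

*where the supremum is over all martingales. Suppose that $f$ is finite everywhere. Then:*

(1) *$f$ is convex, $f\ge F$, and $f$ is invariant under every linear bijection that preserves $F$ and $\omega$;*

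(2) *$\Delta f(x,h)\le\omega(h)$;*

(3) *$\Delta f(x,h)\ge\inf\{\mathbb E\,\Delta F(x+\xi,h):\ f_\xi(x)\ge F(x)\}$.*

*Proof.* (1) Each $f_\xi$ is convex, and the zero martingale gives $F$. If $g$ preserves $F$ and $\omega$, then $f_{g\xi}(gx)=f_\xi(x)$.

(2) Let $\xi^+$ and $\xi^-$ be martingales. Adding zero steps, we may assume that they have the same length. Let $\xi$ start with the step $\varepsilon_1h$ and continue as $\xi^\pm$ when $\varepsilon_1=\pm1$. Then

$$f(x)\ge f_\xi(x)=\tfrac12\big(f_{\xi^+}(x+h)+f_{\xi^-}(x-h)\big)-\omega(h).$$

Take the supremum over $\xi^+$ and $\xi^-$.

(3) Use the same martingale $\xi$ at $x+h$ and at $x-h$. This gives

$$\tfrac12\big(f(x+h)+f(x-h)\big)\ge f_\xi(x)+\mathbb E\,\Delta F(x+\xi,h).$$

Since the zero martingale gives $F(x)$, the supremum defining $f(x)$ may be restricted to those $\xi$ with $f_\xi(x)\ge F(x)$. Taking this supremum proves (3). □

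We also need the usual estimates for the functional (1.2). In a smooth space, $\phi\ge0$ and

$$\phi(y+h,y)=2\phi\big(y+\tfrac h2,y\big)+2\Delta\|\cdot\|^2\big(y+\tfrac h2,\tfrac h2\big), \tag{2.5}$$

$$\phi(y+h,y)+\phi(y-h,y)=2\Delta\|\cdot\|^2(y,h). \tag{2.6}$$

**Lemma 2.4.** *Let the norm be $p$-uniformly smooth and $q$-uniformly convex. For every bounded set, there are $c_1,c_2>0$ such that, for $x,y$ in that set,*

$$c_1\|x-y\|^q\le\phi(x,y)\le c_2\|x-y\|^p .$$

*Proof.* The lower bound follows from (2.5) and Lemma 2.1, because $q\ge2$. For $y\neq0$, expanding the squares $\|y\pm h\|^2$ about $\|y\|$ gives

$$\Delta\|\cdot\|^2(y,h)\le2\|y\|^2\rho(\|h\|/\|y\|)+\|h\|^2 .$$

Since $p\le2$, the upper bound follows from (2.6). For $y=0$, we have $\phi(x,0)=\|x\|^2$. □

**Lemma 2.5.** [17] *Let $K$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth space. The functions $\|\cdot-x\|$ and $\phi(\cdot,x)$ have unique minimizers $P_Kx$ and $\Pi_Kx$ on $K$. For all $z\in K$,*

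$$\langle P_Kx-z,J(x-P_Kx)\rangle\ge0,\qquad \phi(z,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(z,x).$$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $(E,\|\cdot\|)$ be a Banach space, and let $\|\cdot\|_c$ and $\|\cdot\|_s$ be norms such that, for some $\kappa\ge1$,*

$$\|x\|\le\|x\|_c\le\kappa\|x\|,\qquad\|x\|\le\|x\|_s\le\kappa\|x\|,\qquad x\in E.$$

*Let $\delta$ be the modulus of convexity of $\|\cdot\|_c$, and let $\rho$ be the modulus of smoothness of $\|\cdot\|_s$. For every $\eta\in(0,\frac16]$, there is a norm $\|\cdot\|_0$, with moduli $\delta_0$ and $\rho_0$, such that:*

(1) *$\|x\|\le\|x\|_0\le(1+\eta)\|x\|$ for all $x\in E$;*

(2) *every isometry of $\|\cdot\|$ is an isometry of $\|\cdot\|_0$;*

(3) *$\displaystyle\delta_0(\varepsilon)\ge\frac{\eta}{160\kappa^2}\,\delta\Big(\frac{\varepsilon}{5\kappa}\Big)$ for $0\le\varepsilon\le2$;*

(4) *$\displaystyle\rho_0(t)\le\rho\Big(\frac{80\kappa t}{\eta}\Big)$ for $t\ge0$.*

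No invariance is assumed of $\|\cdot\|_c$ or $\|\cdot\|_s$, and the constants do not depend on the dimension.

*Proof.* The proof has five steps. Let $G$ be the isometry group of $\|\cdot\|$, and put $a=\eta/20$.

**Step 1.** Construct an invariant Lipschitz function that is uniformly convex near the unit sphere.

Define

$$N(x)=\Big(\|x\|^2+\frac{\eta}{\kappa^2}\sup_{g\in G}\|gx\|_c^2\Big)^{1/2}.$$

This is a $G$-invariant norm, and $\|x\|\le N(x)\le\sqrt{1+\eta}\,\|x\|$. Put

$$F(x)=\begin{cases}N(x)^2,&N(x)\le2,\\ 4N(x)-4,&N(x)\ge2.\end{cases}$$

Then $F$ is convex and $G$-invariant. It is 5-Lipschitz for $\|\cdot\|$, since $4\sqrt{1+\eta}\le5$.

Suppose that $\|y\|\ge\frac12$ and $N(y\pm h)\le2$. Then $F=N^2$ at $y$ and at $y\pm h$. For each $g\in G$, we have

$$\tfrac12\le\max_\pm\|gy\pm gh\|_c\le2\kappa,\qquad \|gh\|_c\ge\|h\|.$$

Convexity of $\|\cdot\|^2$, inequality (2.2) and Lemma 2.1 now give

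$$\Delta F(y,h)\ge\frac{\eta}{16\kappa^2}\,\delta\Big(\frac{\|h\|}{2\kappa}\Big). \tag{3.1}$$

**Step 2.** Regularize $F$, and show that the relevant martingales are small.

Let $f$ be given by (2.4), with

$$\omega(h)=30a\,\rho(\kappa\|h\|/a).$$

Lemma 2.2, applied to $\|\cdot\|_s$, yields

$$\mathbb E\|\xi\|\le\mathbb E\|\xi\|_s\le2a+\tfrac1{10}W(\xi). \tag{3.2}$$

Since $F$ is 5-Lipschitz,

$$f_\xi(x)\le F(x)+5\,\mathbb E\|\xi\|-W(\xi)\le F(x)+10a-\tfrac12W(\xi). \tag{3.3}$$

Thus $f$ is finite, Lemma 2.3 applies, and

$$F\le f\le F+\eta/2. \tag{3.4}$$

The function $f$ is convex and $G$-invariant. It is even because $-I\in G$, and it is 5-Lipschitz because every $f_\xi$ is.

If $f_\xi(x)\ge F(x)$, then (3.3) gives $W(\xi)\le20a$. By (3.2), $\mathbb E\|\xi\|\le4a\le1/30$. Markov's inequality therefore shows that

$$f_\xi(x)\ge F(x)\quad\Longrightarrow\quad\mathbb P\big(\|\xi\|\le\tfrac14\big)\ge\tfrac12. \tag{3.5}$$

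**Step 3.** Define the norm, and prove (1) and (2).

The set $U=\{x:f(x)\le1\}$ is closed, convex, symmetric and $G$-invariant. By (3.4),

$$\{N\le\sqrt{1-\eta/2}\}\subset U\subset\{N\le1\}.$$

Let $\|\cdot\|_0$ be the norm with unit ball $U$. Then (2) holds. Since $(1-\eta/2)(1+\eta)\ge1$, we have

$$\|x\|\le N(x)\le\|x\|_0\le\sqrt{1+\eta}\,N(x)\le(1+\eta)\|x\|,$$

which proves (1). By continuity, $f=1$ on the unit sphere of $\|\cdot\|_0$.

**Step 4.** Prove (3).

Let $\|u\|_0,\|v\|_0\le1$ and $\|u-v\|_0\ge\varepsilon$. Put $x=(u+v)/2$ and $h=(u-v)/2$. If $\|x\|<3/4$, then $1-\|x\|_0\ge1/8$, which exceeds the bound in (3). So assume that $\|x\|\ge3/4$.

Let $\xi$ satisfy $f_\xi(x)\ge F(x)$. On the event $\|\xi\|\le1/4$, the point $y=x+\xi$ satisfies

$$\|y\|\ge\tfrac12,\qquad N(y\pm h)\le1+\tfrac14\sqrt{1+\eta}\le2.$$

Hence (3.1) applies on this event. Off the event, $\Delta F(x+\xi,h)\ge0$ by convexity. Moreover, $\|h\|\ge\varepsilon/(2+2\eta)\ge 2\varepsilon/5$. By (3.5) and Lemma 2.3(3),

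$$\Delta f(x,h)\ge\frac{\eta}{32\kappa^2}\,\delta\Big(\frac{\varepsilon}{5\kappa}\Big).$$

On the other hand, $f(u),f(v)\le1$ and $f(x/\|x\|_0)=1$. Therefore

$$\Delta f(x,h)\le f\Big(\frac{x}{\|x\|_0}\Big)-f(x)\le5\,\Big\|\frac{x}{\|x\|_0}-x\Big\|\le5\,(1-\|x\|_0).$$

These two inequalities prove (3).

**Step 5.** Prove (4).

If $t>1/2$, then (2.1) gives $\rho(80\kappa t/\eta)\ge480t-1\ge t\ge\rho_0(t)$. So let $t\le1/2$, $\|x\|_0=1$ and $\|h\|_0\le t$.

Choose a subgradient $x^*$ of $f$ at $x$. By (3.4), $0\le f(0)\le1/12$, so $\langle x,x^*\rangle\ge f(x)-f(0)>0$. Put $\ell=x^*/\langle x,x^*\rangle$. For $z\in U$,

$$\langle z-x,x^*\rangle\le f(z)-1\le0 .$$

Hence $\ell(x)=1$ and $|\ell(z)|\le\|z\|_0$ for all $z\in E$.

Let $k\in\ker\ell$ and $\lambda=\|x+k\|_0$, so that $\lambda\ge1$. The subgradient inequality gives $f(x-k)\ge1$. By Lemma 2.3(2),

$$f(x+k)-1\le2\Delta f(x,k)\le2\omega(k).$$

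Convexity also gives

$$1=f\Big(\frac{x+k}{\lambda}\Big)\le\frac1\lambda f(x+k)+\Big(1-\frac1\lambda\Big)f(0),$$

that is, $(\lambda-1)(1-f(0))\le f(x+k)-1$. Consequently,

$$\|x+k\|_0\le1+3\omega(k),\qquad k\in\ker\ell. \tag{3.6}$$

Now write

$$x\pm h=(1\pm\ell(h))(x+k_\pm),\qquad k_\pm=\pm\frac{h-\ell(h)x}{1\pm\ell(h)}.$$

Then $k_\pm\in\ker\ell$ and $\|k_\pm\|\le\|k_\pm\|_0\le4t$. The positive numbers $1\pm\ell(h)$ have average one. Thus (3.6) yields

$$\tfrac12\big(\|x+h\|_0+\|x-h\|_0\big)-1\le90a\,\rho\Big(\frac{4\kappa t}{a}\Big)=\frac{9\eta}{2}\,\rho\Big(\frac{80\kappa t}{\eta}\Big).$$

Since $9\eta/2\le1$, this proves (4). □

**Remark 3.1.** If $\|\cdot\|_c=\|\cdot\|$, we may take $N=\|\cdot\|$ in Step 1. The same proof then gives $\delta_0(\varepsilon)\ge\frac1{160}\delta(\varepsilon/5)$, independently of $\eta$ and $\kappa$.

The next corollary answers Questions 1 and 2.

**Corollary 3.1.** *Let $E$ have martingale type $p$ and martingale cotype $q$, and let $G$ be a bounded group on $E$. Then $E$ has an equivalent $G$-invariant norm that is both $p$-uniformly smooth and $q$-uniformly convex. Every equivalent $G$-invariant norm is a limit of such norms, uniformly on bounded sets.*

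*Proof.* An equivalent invariant norm exists, namely $x\mapsto\sup_{g\in G}\|gx\|$. Start from any equivalent invariant norm. Take $\|\cdot\|_c$ and $\|\cdot\|_s$ from Theorem 2.1, rescale them, and apply Theorem 3.1. □

On a Hilbert space, the construction can be made homogeneous, and the constants become simple.

**Theorem 3.2.** *Let $(H,|\cdot|)$ be a Hilbert space, let $G$ be a bounded group on $H$, and put $M=\sup_{g\in G}\|g\|$. There is a $G$-invariant norm $\|\cdot\|_0$ with $|x|\le\|x\|_0\le M|x|$ such that*

$$\delta_0(\varepsilon)\ge\frac{\varepsilon^2}{8M^2},\qquad\rho_0(t)\le\frac{M^2t^2}{2}.$$

*Its functional (1.2) satisfies*

$$M^{-2}\|x-y\|_0^2\le\phi(x,y)\le M^2\|x-y\|_0^2,\qquad x,y\in H. \tag{3.7}$$

*Proof.* Put $F(x)=\sup_g|gx|^2$ and $m(x)=\inf_g|gx|^2$. Let $f$ be given by (2.4), with $\omega=M^2F$. Since $G$ is a group, $F(x)\le M^2|gx|^2$ for every $g\in G$. Orthogonality of martingale differences gives

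$$\mathbb EF(x+\xi)\le M^2\Big(|gx|^2+\sum_k\mathbb E|gh_k|^2\Big)\le M^2|gx|^2+W(\xi).$$

Hence

$$|x|^2\le F(x)\le f(x)\le M^2m(x)\le M^2|x|^2 .$$

By Lemma 2.3, $f$ is convex, even and $G$-invariant. Rescaling the martingales shows that it is homogeneous of degree two. Thus $\|\cdot\|_0=f^{1/2}$ is a $G$-invariant norm.

By (2.2), $\Delta F(y,h)\ge m(h)$ for all $y$. Lemma 2.3(2) and (3) therefore give

$$M^{-2}\|h\|_0^2\le m(h)\le\Delta f(x,h)\le M^2F(h)\le M^2\|h\|_0^2. \tag{3.8}$$

It follows that $\delta_0(\varepsilon)\ge1-\sqrt{1-\varepsilon^2/(4M^2)}$ and $\rho_0(t)\le\sqrt{1+M^2t^2}-1$. These imply the stated bounds on the moduli.

By (2.6) and (3.8), $2^k\phi(y+2^{-k}h,y)\to0$. Iterating (2.5), we obtain

$$\phi(y+h,y)=\sum_{k\ge1}2^k\,\Delta f(y+2^{-k}h,\,2^{-k}h).$$

Since $\sum_{k\ge1}2^k4^{-k}=1$, inequality (3.7) follows from (3.8). □

In particular, Kwapień's theorem has no version that respects isometries, even when the constants are arbitrarily close to those of a Hilbert space.

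**Corollary 3.2.** *For every $M>1$, there is an equivalent norm on $\ell_2$ that is 2-uniformly convex and 2-uniformly smooth, satisfies (3.7), and has a non-unitarizable isometry group.*

*Proof.* The free group on countably many generators has a bounded non-unitarizable representation on $\ell_2\oplus\ell_2$ of the form

$$\pi(g)=\begin{pmatrix}\lambda(g)&d(g)\\0&\lambda(g)\end{pmatrix}, \tag{3.9}$$

where $\lambda$ is an orthogonal representation; see [18, Chapter 2] or [12]. Conjugation by $\operatorname{diag}(tI,I)$, with $t>0$, replaces $d$ by $td$. The new representation is still non-unitarizable, and for small $t$ it is bounded by $M$. Apply Theorem 3.2 to its range. □

Having both moduli in one norm also gives conclusions that mention no particular norm. The estimate for metric projections used below goes back to Björnestål [19].

**Corollary 3.3.** *Let $E$, $p$, $q$ and $G$ be as in Corollary 3.1.*

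(1) *Every nonempty closed convex $G$-invariant set $K\subset E$ is the range of a retraction that commutes with $G$ and is Hölder continuous of exponent $p/q$ on bounded sets.*

(2) *If $E$ is a Hilbert space, the retraction can be chosen Lipschitz. For every closed invariant subspace $Y$, the action on $E$ is then bi-Lipschitz conjugate to the diagonal action on $Y\oplus E/Y$.*

(3) *For every bounded representation of the form (3.9), there is a Lipschitz map $\psi$ such that $d(g)=\psi\circ\lambda(g)-\lambda(g)\circ\psi$ for all $g$.*

*Proof.* Use the norm of Corollary 3.1, or that of Theorem 3.2 in the Hilbert case. The metric projection $P=P_K$ commutes with $G$ by uniqueness. Put

$$u=x-Px,\qquad v=y-Py,\qquad v'=y-Px=u+(y-x).$$

Then $\|v\|_0\le\|v'\|_0$, and $\langle v-v',Ju\rangle\ge0$ by Lemma 2.5. Hence

$$\phi(v,u)\le\phi(u+(y-x),u). \tag{3.10}$$

On bounded sets, Lemma 2.4 gives $c_1\|u-v\|_0^q\le c_2\|x-y\|_0^p$. Since $Px-Py=(x-y)-(u-v)$, this proves (1).

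In the Hilbert case, (3.7) and (3.10) give $\|u-v\|_0\le M^2\|x-y\|_0$, so $P$ is Lipschitz. For $K=Y$, we have $P(x+y)=Px+y$ whenever $y\in Y$. Thus $s(x+Y)=x-Px$ defines an equivariant Lipschitz section of the quotient map. The map $x\mapsto(Px,x+Y)$ and its inverse $(y,z)\mapsto y+s(z)$ are equivariant and Lipschitz. This proves (2).

For (3.9), let $Y$ be the first summand and write $s(z)=(\psi(z),z)$. Equivariance of $s$ reads $\lambda(g)\psi(z)+d(g)z=\psi(\lambda(g)z)$, which is (3). □

**Remark 3.2.** By a theorem of Finet [20], an almost transitive equivalent norm on a Hilbert space has both moduli of power type 2. Corollary 3.2 shows that these two moduli alone do not force an isometry group to be unitarizable. It does not decide Mazur's rotation problem [13], since we do not claim that our norms are almost transitive.

## 4. THE APPLICATION

We return to (1.1). Assume that its solution set $\Gamma$ is nonempty, and put

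$$r(x)=\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q).$$

This function is convex and $(1+\|A\|)$-Lipschitz, and it vanishes exactly on $\Gamma$. For each $x$, choose $x^*\in\partial r(x)$ and let

$$H(x)=\{z\in E_1:\ r(x)+\langle z-x,x^*\rangle\le0\}.$$

The set $H(x)$ is closed and convex, and it contains $\Gamma$.

**Definition 4.1.** Problem (1.1) satisfies the *error bound* if, for every bounded set, there is $\beta<\infty$ such that $\operatorname{dist}(x,\Gamma)\le\beta r(x)$ on that set.

This holds, for example, if $Q$ contains a closed ball of radius $\sigma>0$ about $Az$ for some $z\in C$. Indeed, if $x\in C$ and $t>\operatorname{dist}(Ax,Q)$, then $(\sigma x+tz)/(\sigma+t)\in\Gamma$. A general $x$ is first replaced by a nearby point of $C$.

The argument below is the usual one for projection methods under an error bound; compare [21]. It needs both moduli of one norm, and Corollary 3.1 makes it available under purely isomorphic assumptions.

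**Theorem 4.1.** *Let $E_1$ have martingale type $p$ and martingale cotype $q$, and equip it with a norm given by Corollary 3.1. Let $E_2$ be any Banach space. Assume that $\Gamma\ne\emptyset$ and that the error bound holds. For $x_0,x_1\in E_1$, define*

$$\begin{cases}w_n=x_n+(x_n-x_{n-1}),\\ C_{n+1}=H(x_n)\cap H(w_n),\\ x_{n+1}=\Pi_{C_{n+1}}x_n,\qquad n\ge1.\end{cases} \tag{4.1}$$

*Then $\{x_n\}$ converges strongly to a point $\bar x\in\Gamma$. If $p<q$, then*

$$\|x_n-\bar x\|=O\big(n^{-p/(q(q-p))}\big).$$

*If $p=q=2$, then $\|x_n-\bar x\|=O(\tau^n)$ for some $\tau\in(0,1)$.*

*Proof.* Since $\Gamma\subset C_{n+1}$, the sequence is well defined. Lemma 2.5 gives

$$\phi(z,x_{n+1})\le\phi(z,x_n)-\phi(x_{n+1},x_n),\qquad z\in\Gamma. \tag{4.2}$$

Put $z_n=\Pi_\Gamma x_n$ and $D_n=\phi(z_n,x_n)$. Because $\phi(z,x)\ge(\|z\|-\|x\|)^2$, the sequences $\{x_n\}$ and $\{z_n\}$ are bounded. So is $\{P_\Gamma x_n\}$. Hence Lemma 2.4 and the error bound apply with fixed constants.

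From $x_{n+1}\in H(x_n)$, we get $r(x_n)\le(1+\|A\|)\|x_{n+1}-x_n\|$. Therefore

$$D_n\le\phi(P_\Gamma x_n,x_n)\le c_2\operatorname{dist}(x_n,\Gamma)^p\le c_3\|x_{n+1}-x_n\|^p\le c_4\,\phi(x_{n+1},x_n)^{p/q}.$$

Taking $z=z_n$ in (4.2), we obtain a constant $c>0$ such that

$$D_{n+1}\le D_n-cD_n^{q/p}.$$

If $p=q$, then $D_n$ decreases geometrically. If $\gamma=q/p-1>0$, convexity of $t\mapsto t^{-\gamma}$ gives $D_{n+1}^{-\gamma}\ge D_n^{-\gamma}+c\gamma$ as long as $D_{n+1}>0$. Thus $D_n=O(n^{-p/(q-p)})$.

For $m\ge n$, inequality (4.2) and Lemma 2.4 give

$$c_1\|z_n-x_m\|^q\le\phi(z_n,x_m)\le D_n.$$

So $\{x_n\}$ is Cauchy, and $\{z_n\}$ has the same limit $\bar x\in\Gamma$. Finally, $\|x_n-\bar x\|\le2(D_n/c_1)^{1/q}$, which gives both rates. □

The rates also hold in the original norm of $E_1$, by equivalence. The proof does not use the extra cut at the inertial point $w_n$, and we do not claim that it accelerates the method. Nor do we address the cost of evaluating the new norm.

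## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] F. Schöpfer, T. Schuster, A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Problems 24 (2008), 055008.

[3] J.N. Ezeora, R.C. Ogbonna, An inertial algorithm for approximating solutions of split feasibility problems in real Banach spaces, Appl. Set-Valued Anal. Optim. 3 (2021), 117-131.

[4] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972), 281-288.

[5] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326-350.

[6] E. Asplund, Averaged norms, Israel J. Math. 5 (1967), 227-233.

[7] K. John, V. Zizler, A short proof of a version of Asplund's norm averaging theorem, Proc. Amer. Math. Soc. 73 (1979), 277-278.

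[8] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[9] S. Kwapień, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972), 583-595.

[10] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[11] U. Bader, A. Furman, T. Gelander, N. Monod, Property (T) and rigidity for actions on Banach spaces, Acta Math. 198 (2007), 57-105.

[12] V. Ferenczi, C. Rosendal, Non-unitarisable representations and maximal symmetry, J. Inst. Math. Jussieu 16 (2017), 421-445; arXiv:1409.0141.

[13] F. Cabello Sánchez, V. Ferenczi, B. Randrianantoanina, On Mazur rotations problem and its multidimensional versions, São Paulo J. Math. Sci. 16 (2022), 406-458; arXiv:2012.08344.

[14] G. Pisier, Martingales in Banach Spaces, Cambridge University Press, Cambridge, 2016.

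[15] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257-266.

[16] V. Kryštof, Generalized versions of Ilmanen lemma: insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions, Comment. Math. Univ. Carolin. 59 (2018), 223-231.

[17] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15-50, Dekker, New York, 1996.

[18] G. Pisier, Similarity Problems and Completely Bounded Maps, 2nd ed., Lecture Notes in Mathematics 1618, Springer, Berlin, 2001.

[19] B.O. Björnestål, Local Lipschitz continuity of the metric projection operator, Banach Center Publ. 4 (1979), 43-53.

[20] C. Finet, Uniform convexity properties of norms on a super-reflexive Banach space, Israel J. Math. 53 (1986), 81-92.

[21] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367-426.
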